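# Trust Region Bounds for Evolution Under Strong Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a finite recombining population fixes an advantageous Boolean trait at every strength of selection. Livnat, Papadimitriou, Rubinstein, Valiant and Wan (FOCS 2014) established this for $n$ genes and a fitness advantage below $1/n$, and conjectured it for lethal selection. We settle the conjecture in their model with the optimal population size. If the population has size $N$, the trait has initial frequency $p$, and the selection coefficient is $s\in(0,1]$, then the trait is lost with probability at most $e^{-Nsp/300}$. This holds for any number of genes and alleles, and the exponent is tight up to its constant. The analysis treats genes as decentralized policies updated through independent ratios, and uses a decomposition of non-stationarity resembling one in the theory of decentralized PPO. We also bound the time to fixation, extend convergence to selection on sampled individuals, and show that Kimura's one-gene fixation formula holds for every Boolean trait, uniformly in the number of genes.

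## 1 Introduction

In a sexual population, a trait that depends on many genes is broken apart by recombination in every generation. Selection changes the frequency of each allele according to its average fitness, and random sampling then perturbs all these frequencies at once. Why such a process should establish a complex trait is a basic question about adaptation.

Livnat et al. [10] made the question precise by letting the trait be an arbitrary Boolean function of $n$ genes, with fitness $1+\epsilon$ when it is satisfied and $1$ otherwise. They proved that a polynomially large population reaches universal satisfaction in polynomially many generations. However, their proof requires $n\epsilon<1$, so it gives nothing once the trait is substantially advantageous. They asked what happens for larger gaps, and conjectured that satisfaction still emerges when unsatisfying genotypes have fitness zero. To our knowledge, the conjecture has remained open.

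The same restriction appears in multi-agent reinforcement learning. Sun et al. [16] study agents that update their policies simultaneously. They decompose the shift that an agent experiences into an *endogenous* part, due to its own update, and *exogenous* parts, one for each other agent. They control the total by confining each agent's probability ratios to $[1/(1+\epsilon),1+\epsilon]$, with $\epsilon$ inversely proportional to the number of agents. Natural selection multiplies allele frequencies by ratios in exactly this interval. Weak selection is therefore a centralized trust region in their sense, and the conjecture asks what happens outside it.

To answer this, we use an analogous per-agent decomposition but add the shifts in squares, where orthogonality removes the number of agents. The exogenous shifts caused by sampling turn out to be controlled by the improvement that selection makes immediately afterwards. This yields a monotonic improvement guarantee for arbitrary fitness landscapes: with fitness in $[0,1]$, mean fitness ever falls by $\Delta$ with probability at most $e^{-N\Delta/300}$. The conjecture follows, with a population size independent of $n$ and a fixation time logarithmic in $n$.

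Finally, we show that this population size is optimal, identify the limiting fixation probability when selection and sampling are comparable, and treat selection that acts on the sampled individuals. As in [10], genes are independent at birth throughout.

## 2 Background

### 2.1 Populations as Decentralized Policies

There are $n$ loci with finite allele sets $\mathcal A_i$, and a fitness function $w:\prod_i\mathcal A_i\to[0,1]$. A population is a product distribution $\pi=\prod_i\pi_i$. We view locus $i$ as an agent with policy $\pi_i$, and $w$ as the team reward. Define the mean fitness, marginal fitness and advantage by
$$J(\pi)=\mathbb E_\pi w,\qquad q_i(a)=J(\delta_a,\pi_{-i}),\qquad A_i(a)=q_i(a)-J(\pi).$$

Fix a population size $N\ge2$ and an initial population $\pi_0$. Generation $t$ of the process in [10] has two steps.

1. **Sampling.** Draw $N$ independent genotypes from $\pi_t$. Let $\nu_t$ be the product of their empirical marginals.
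2. **Selection.** Set $\pi_{t+1}=\mathcal S\nu_t$, where, with $q_i$ evaluated at $\nu$,
$$(\mathcal S\nu)_i(a)=\lambda_i(a)\,\nu_i(a),\qquad \lambda_i(a)=q_i(a)/J(\nu).$$

We call the $\lambda_i$ *independent ratios*. If $J(\nu)=0$ we put $\mathcal S\nu=\nu$, and mean fitness stays zero forever.

Point masses are absorbing, and each generation reaches one with probability at least $\prod_i|\mathcal A_i|^{-N}$. The population therefore almost surely fixes on a genotype $x_\infty$.

### 2.2 Satisfiability Under Weak Selection

A *trait* is a function $f:\prod_i\mathcal A_i\to\{0,1\}$, with frequency $F(\pi)=\mathbb E_\pi f$. We assume $p=F(\pi_0)>0$. For a selection coefficient $s\in(0,1]$, the fitness is
$$w=1-s+sf. \tag{1}$$
Rescaling $w$ does not change the process, so (1) is the landscape $\{1,1+\epsilon\}$ with $\epsilon=s/(1-s)$. The case $s=1$, or $\epsilon=\infty$, is lethal selection.

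The main theorem of [10] concerns two alleles per locus and sufficiently small $\epsilon<1/n$. It gives $F(\pi_T)=1$ with probability close to one, for $N$ and $T$ polynomial in $n$, $1/\epsilon$ and $1/p$. The conjecture states that for $s=1$ the process reaches near-universal satisfaction with probability tending to one as $N\to\infty$.

### 2.3 Variance Components

Under a product distribution, $w$ has the orthogonal Hoeffding decomposition $w=\sum_{I\subseteq[n]}w^I$. The component $w^I$ depends only on the loci in $I$ and has mean zero in each of them. The components of order one are the advantages $A_i$. Those of order two are
$$B_{il}(a,b)=\mathbb E[w\mid x_i=a,x_l=b]-q_i(a)-q_l(b)+J.$$
Let $V_d=\sum_{|I|=d}\|w^I\|_2^2$. Then
$$\sum_{d\ge1}V_d=\operatorname{Var}w\le\tfrac14. \tag{2}$$
We write $v_i=\mathbb E A_i^2$, and $V=V_1=\sum_iv_i$ for the additive variance.

## 3 Trust Region Bounds for Evolution

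In this section, we first quantify the improvement made by selection. We then decompose the non-stationarity caused by sampling and show that the improvement compensates for it. Proofs not given here are in the appendix.

### 3.1 Selection with Independent Ratios

We measure the joint update by the centralized divergence
$$D(\nu)=\sum_i\mathrm{KL}\big((\mathcal S\nu)_i\,\|\,\nu_i\big).$$

**Proposition 3.1.** *If $J(\nu)>0$, then $J(\mathcal S\nu)\ge J(\nu)e^{D(\nu)}$, and*
$$J(\mathcal S\nu)-J(\nu)\ \ge\ J(\nu)D(\nu)\ \ge\ V(\nu)/2.$$

The first assertion is the familiar expectation-maximization form of the Baum–Eagon inequality [3, 7]. The last inequality comes from the ratio bound $\lambda_i\le1/J(\nu)$. When $J(\nu)=0$ we have $V(\nu)=0$, so the gain is at least $V(\nu)/2$ in every case.

### 3.2 Non-stationarity from Sampling

Sampling obeys no trust region in total variation: when $n\gg N$, the distributions $\nu_t$ and $\pi_t$ can be nearly singular. It also changes the advantages on which selection acts. An unlucky sample might thus lower $J$ and, at the same time, destroy the additive variance needed to recover. We study this by changing one agent at a time.

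**Definition 3.2 (Sampling shift).** Let $\nu_i$ be the empirical distribution of alleles $X_{i1},\dots,X_{iN}$. Let $\nu^{ij}$ be obtained from $\nu$ by deleting $X_{ij}$ and renormalizing locus $i$. For a function $G$ of the population, put $\partial_{ij}G=G(\nu^{ij})-G(\nu)$.

**Proposition 3.3.** *Let $m=N-1$ and $a=X_{ij}$, with all quantities evaluated at $\nu$. Then $\partial_{ij}J=-A_i(a)/m$, and*
$$\partial_{ij}V=\underbrace{\frac{v_i-A_i(a)^2}{m}-\frac{A_i(a)^2}{m^2}}_{\text{endogenous}}+\underbrace{\sum_{l\ne i}\mathbb E_{b\sim\nu_l}\Big[\Big(A_l(b)-\frac{B_{il}(a,b)}m\Big)^2-A_l(b)^2\Big]}_{\text{exogenous}}.$$
*Moreover, the truncated variance $U=(V-4/m^2)_+$ satisfies*
$$|\partial_{ij}U|\le\frac4m,\qquad \sum_{i,j}(\partial_{ij}U)^2\le\frac{19N}{m^2}\,V. \tag{3}$$

Each locus shifts the advantages of all the others, yet (3) has no factor of $n$, because the interactions $B_{il}$ share the single budget (2). There is also no additive error in (3). This matters because an error incurred in every generation would accumulate over a time that grows with $n$.

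### 3.3 Monotonic Improvement Guarantees

Proposition 3.3 gives a concentration inequality in which the variance is measured *after* sampling, at the population on which selection acts.

**Theorem 3.4.** *Let $\nu$ be obtained from $\pi$ by one sampling step. For $0\le k\le N/300$,*
$$\mathbb E\exp\Big(k\big(J(\pi)-J(\nu)\big)-\frac{150k^2}{N}V(\nu)\Big)\le1.$$

**Theorem 3.5.** *For every fitness function with values in $[0,1]$, the process $e^{-NJ(\pi_t)/300}$ is a supermartingale. Consequently, for every $\Delta>0$,*
$$\Pr\big[\exists t:\ J(\pi_t)\le J(\pi_0)-\Delta\big]\le e^{-N\Delta/300}.$$

*Proof.* Take $k=N/300$, so that $150k/N=1/2$. Proposition 3.1 and Theorem 3.4 give
$$\mathbb E\big[e^{-kJ(\pi_{t+1})}\mid\pi_t\big]\le\mathbb E\big[e^{-k(J(\nu_t)+V(\nu_t)/2)}\mid\pi_t\big]\le e^{-kJ(\pi_t)}.$$
The maximal inequality for nonnegative supermartingales gives the second claim. ∎

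### 3.4 Fixation of Boolean Traits

Under (1), losing the trait lowers mean fitness by exactly $sp$. This leads to the main result.

**Theorem 3.6.** *For every trait, every number of loci and alleles, and every $s\in(0,1]$,*
$$\Pr[f(x_\infty)=0]\le e^{-Nsp/300}.$$
*For every $T\ge1$, the population $\nu_T$ consists of a single satisfying genotype with probability at least $1-e^{-Nsp/600}-T_0/T$, where*
$$T_0=2N\log(1+nN)+8N^2\min\{\epsilon,1/p\}.$$

Taking $s=1$ proves the conjecture. The theorem also strengthens the guarantee of [10] in three respects. First, it allows any number of alleles. Second, a population of size $O(\log(1/\delta)/(sp))$ suffices for failure probability $\delta$, however many genes the trait involves. Third, for fixed $s$, $p$ and $\delta$, that population reaches fixation in $O(\log n)$ generations.

## 4 Sharpness and Extensions

### 4.1 Population Size

A single gene already requires the population size in Theorem 3.6. The next bound is essentially due to Moran [13], and we prove it for completeness.

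**Proposition 4.1.** *Suppose there is one locus with two alleles, $f$ indicates one of them, and $p\le1/2$. Then, for every $s\in(0,1]$,*
$$\Pr[f(x_\infty)=0]\ge\tfrac12e^{-4Nsp}.$$

Up to constants, therefore, no trait needs a larger population than a single allele with the same frequency and advantage.

### 4.2 The Limiting Fixation Probability

When $Ns$ is fixed, this comparison becomes exact. Kimura's formula for one allele [9] holds for all traits.

**Theorem 4.2.** *Fix $\sigma>0$ and let $s=\sigma/N$. As $N\to\infty$,*
$$\Pr[f(x_\infty)=1]=\frac{1-e^{-2\sigma p}}{1-e^{-2\sigma}}+O_\sigma\Big(\frac1{\log N}\Big),$$
*uniformly over $n$, the allele sets, $f$ and $\pi_0$.*

For fixed $n$, the diffusion approximation suggests this formula. The theorem permits $n$ to grow arbitrarily fast with $N$. Its proof follows the sum of the agents' endogenous shifts, which is the analogue of the surrogate objective in [16]. Without selection, the exogenous remainder accumulated over the entire history has second moment at most $1/(4N)$.

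### 4.3 Selection on Individuals

The process of [10] computes selection in expectation under $\nu_t$. In the *individual-based process*, we instead draw $N$ genotypes from $\pi_t$ and let each genotype $x$ survive independently with probability $w(x)$. Then $\pi_{t+1}$ is the product of the survivors' empirical marginals. The process fails if nobody survives.

**Theorem 4.3.** *For every trait, every $s\in(0,1]$ and every $T\ge1$, the individual-based process has fixed on a satisfying genotype by generation $T$ with probability at least*
$$1-\frac{2^{23}n^4}{Ns^2p^6}-\frac{7nN^2}{pT}.$$

Thus the conjecture also holds, with polynomial parameters, when the unsatisfying individuals themselves are removed.

## 5 Related Work

The closest work is [10]. The model comes from that paper, as does the plan of charging sampling noise to the gain from selection. Its lower bound on that gain deteriorates as $n\epsilon$ approaches one, and its treatment of the noise rests on second moments. Proposition 3.1 removes the first limitation. Theorem 3.4 provides the exponential control needed for the optimal population size.

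Nagylaki [14] justified the product approximation under weak selection. Chastain et al. [6] identified the resulting dynamics with multiplicative updates in a coordination game, and Mehta et al. [12] studied the loss of diversity under these updates. These works concern infinite populations.

Barton and Turelli [2] computed how sampling converts interaction variance into additive variance, and identity (7) below is of this kind. Paixão and Barton [15] showed that, when sampling dominates, the long-term response to selection is determined by the initial variance components. That regime corresponds to first order in $\sigma$ in Theorem 4.2.

From Sun et al. [16] we take the view through independent ratios and per-agent shifts, and the terms endogenous and exogenous, which we apply to analogous splits. We do not use their improvement theorem. Cen et al. [5] and Alatur et al. [1] reduce the dependence on the number of agents for independent natural policy gradient with exact feedback, where there is no sampling step.

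Theorem 3.4 uses the entropy method [4] and has the self-normalized form studied by de la Peña et al. [8]. Controlling the fluctuations of a variance proxy through pairwise interactions also appears in Maurer's Bernstein-type inequality [11].

## 6 Discussions

**Linkage.** All our processes restore independence between loci in each generation. Livnat et al. also suggest studying strong selection in the exact two-parent recursion, where correlations persist. That question is separate from their conjecture, and we do not settle it.

**General Landscapes.** Theorem 3.5 shows that the population is unlikely to finish much below its initial mean fitness. With two fitness values this forces a global optimum. With more values it need not.

**Constants.** We have not optimized the constant $300$. Theorem 4.2 shows that the sharp exponent is $2Nsp$ in the diffusion regime. We do not know whether the dependence on $n$ can be removed from the population size in Theorem 4.3.

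## 7 Conclusion

We viewed weak selection as a trust region constraint on independent ratios and showed that fixation of Boolean traits does not require it. Decomposing the effect of sampling agent by agent gave an improvement guarantee independent of the number of genes. This proves the conjecture of Livnat et al. and shows that $\Theta(1/(sp))$ is the population size needed in the worst case.

## A Appendix

### A.1 Standard Inequalities

Let $\varphi(x)=x\log x-x+1$ and $\operatorname{Ent}G=\mathbb E[G\log G]-\mathbb EG\log\mathbb EG$. We use the following facts from [4, Chapters 3, 4 and 6].

- **(a)** $\operatorname{Ent}G=\min_{c>0}c\,\mathbb E\varphi(G/c)$, with the minimum at $c=\mathbb EG$.
- **(b)** Let $Y$ be a function of independent variables, and let $Y_\ell$ be any function of all but the $\ell$-th. With $\psi(x)=e^x-1-x$,
$$\operatorname{Var}Y\le\sum_\ell\mathbb E(Y_\ell-Y)^2,\qquad \operatorname{Ent}e^Y\le\sum_\ell\mathbb E\big[e^Y\psi(Y_\ell-Y)\big].$$
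- **(c)** $\mathbb E_PY\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Y$. In particular, $P(E)\le(\mathrm{KL}(P\|Q)+\log2)/\log(1/Q(E))$.

### A.2 Proof of Proposition 3.1

Write $J=J(\nu)$. The distribution $\mu(x)=\nu(x)w(x)/J$ has marginals $(\mathcal S\nu)_i$, and every $\lambda_i(x_i)$ is positive on its support. By Jensen's inequality,
$$\frac{J(\mathcal S\nu)}{J}=\mathbb E_\mu\prod_i\lambda_i(x_i)\ge\exp\Big(\sum_i\mathbb E_\mu\log\lambda_i(x_i)\Big)=e^{D(\nu)}\ge1+D(\nu).$$
Both $\lambda_i$ and $1$ lie in $[0,1/J]$, where $\varphi''\ge J$. Hence
$$\mathrm{KL}\big((\mathcal S\nu)_i\|\nu_i\big)=\mathbb E_{\nu_i}\varphi(\lambda_i)\ge\frac J2\,\mathbb E_{\nu_i}(\lambda_i-1)^2=\frac{v_i}{2J}.$$
Sum over $i$. ∎

### A.3 Proof of Proposition 3.3

Deleting $X_{ij}=a$ replaces $\nu_i$ by $\nu_i+(\nu_i-\delta_a)/m$. Since $J$ is linear in $\nu_i$, we get $\partial_{ij}J=-A_i(a)/m$.

The function $q_i$ is unchanged, and its new variance is $v_i+(v_i-A_i(a)^2)/m-A_i(a)^2/m^2$. For $l\ne i$, the distribution $\nu_l$ is unchanged, and linearity shows that $A_l(b)$ becomes $A_l(b)-B_{il}(a,b)/m$. This proves the decomposition. Call its endogenous part $e_{ij}$ and its exogenous part $e'_{ij}$.

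*Endogenous part.* We have $-2A_i(a)^2/m\le e_{ij}\le v_i/m$. As $|A_i|\le1$ and $v_i\le1/4$,
$$|e_{ij}|\le\frac2m,\qquad \sum_je_{ij}^2\le\frac N{m^2}\big(v_i^2+4\mathbb E_{\nu_i}A_i^4\big)\le\frac{5Nv_i}{m^2}.$$

*Exogenous part.* Put $r_i(a)^2=\sum_{l\ne i}\mathbb E_{b\sim\nu_l}B_{il}(a,b)^2$. This is the additive variance, under $\nu_{-i}$, of the $[-1,1]$-valued function $w(a,\cdot)-\mathbb E_{a'\sim\nu_i}w(a',\cdot)$. Therefore $r_i(a)\le1$. By (2),
$$\sum_{i,j}r_i(X_{ij})^2=2NV_2\le N/2.$$
The Cauchy–Schwarz inequality gives $|e'_{ij}|\le2r_i(a)\sqrt V/m+r_i(a)^2/m^2$.

*Truncation.* The decomposition and $(x+y)^2\le2x^2+2y^2$ give
$$V(\nu^{ij})\le2v_i+2(V-v_i)+2/m^2=2V+2/m^2.$$
If $V\le1/m^2$, then $U$ vanishes at $\nu$ and at every $\nu^{ij}$, so (3) holds.

Otherwise $r_i(a)/m\le\sqrt V$, and
$$|\partial_{ij}U|\le|\partial_{ij}V|\le|e_{ij}|+3r_i(a)\sqrt V/m.$$
Since $\sqrt V\le1/2$, this is at most $4/m$. The sum of squares is at most $2(5+9/2)NV/m^2=19NV/m^2$. ∎

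### A.4 Proof of Theorem 3.4

The alleles $X_{ij}$ are independent, and $\nu^{ij}$ does not depend on $X_{ij}$. Write $J,V,U$ for the values at $\nu$. Fix $0<k\le N/300$ and $0\le b\le1/2$, and note that $m\ge N/2$.

*Step 1: entropy with the truncated variance.* Let $Y=J+bU$ and $\tilde G=e^{-kY}$. Proposition 3.3 gives $|\partial_{ij}Y|\le3/m$ and
$$\sum_{i,j}(\partial_{ij}Y)^2\le\Big(2+\frac{19}2\Big)\frac{NV}{m^2}\le\frac{46V}N.$$
We have $k|\partial_{ij}Y|\le1$, and $\psi(x)\le x^2$ for $|x|\le1$. Thus (b) yields
$$\operatorname{Ent}\tilde G\le\frac{46k^2}N\,\mathbb E[V\tilde G]. \tag{4}$$

*Step 2: removing the truncation.* Let $G=e^{-k(J+bV)}$. Then $G=\tilde Ge^{-u}$ with $u=kb\min\{V,4/m^2\}$, and
$$0\le u\le\frac{2k}{m^2}\le\frac1{75},\qquad u^2\le\frac{k^2V}{m^2}\le\frac{2k^2V}N.$$
For $x>0$ and $h=e^{-u}$, direct expansion gives
$$\varphi(xh)=h\varphi(x)+\varphi(h)+(1-x)hu.$$
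Here $\varphi(h)=1-e^{-u}(1+u)\le u^2/2$. The last term is nonpositive for $x\ge1$. For $x<1$ it is at most $(1-x)^2/2+u^2/2\le\varphi(x)+u^2/2$. Hence $\varphi(xh)\le2\varphi(x)+u^2$.

If $x\ge1/2$, then $u^2\le2xu^2$. If $x<1/2$, then $u^2\le1/8\le\varphi(x)$. In both cases,
$$\varphi(xh)\le3\varphi(x)+2xu^2.$$
Apply this with $x=\tilde G/\mathbb E\tilde G$, and use (a) and (4):
$$\operatorname{Ent}G\le3\operatorname{Ent}\tilde G+2\mathbb E[\tilde Gu^2]\le\frac{142k^2}N\mathbb E[V\tilde G]\le\frac{150k^2}N\mathbb E[VG]. \tag{5}$$
The last step uses $\tilde G\le e^{1/75}G$.

*Step 3: integration.* Choose $b=150k/N\le1/2$. Put $G_k=\exp(-kJ-150k^2V/N)$ and $\Lambda(k)=\log\mathbb EG_k$. Differentiating and applying (5),
$$k\Lambda'(k)-\Lambda(k)=\frac{\operatorname{Ent}G_k-(150k^2/N)\,\mathbb E[VG_k]}{\mathbb EG_k}\le0.$$
So $\Lambda(k)/k$ is nonincreasing on $(0,N/300]$. Its limit at zero is $-\mathbb EJ(\nu)$, which equals $-J(\pi)$ by multilinearity and independence of the loci. Therefore $\Lambda(k)\le-kJ(\pi)$. ∎

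### A.5 Proof of Theorem 3.6

Let $\omega=J(\pi_0)=1-s+sp\ge p$. If $f(x_\infty)=0$, then eventually $J(\pi_t)=\omega-sp$. Theorem 3.5 gives the first claim.

For the second, let $\tau$ be the first $t$ at which $\nu_t$ is a point mass or $J(\mathcal S\nu_t)\le\omega-sp/2$. Let $g_t=J(\mathcal S\nu_t)-J(\nu_t)\ge0$. Sampling preserves the expectation of $J$, so
$$\mathbb E\sum_{t\ge0}g_t\le1-\omega. \tag{6}$$
For $t<\tau$ we have $J(\mathcal S\nu_t)>\omega/2$, and hence $J(\nu_t)>0$. Proposition 3.1 gives
$$\min\{D(\nu_t),1\}\le2\big(1-e^{-D(\nu_t)}\big)\le\frac{2g_t}{J(\mathcal S\nu_t)}\le\frac{4g_t}\omega.$$

Define $h_i(\nu)=1-\sum_a\nu_i(a)^2$ and $H_t=\sum_ih_i(\nu_t)$. Let $L_t=\log(1+NH_t)$, which lies in $[0,\log(1+nN)]$. A locus with at least two alleles present has $h_i\ge2(N-1)/N^2\ge1/N$. In particular $NH_t\ge1$ for $t<\tau$.

If the next sample were drawn from $\nu_t$, the mean of $H_{t+1}$ would be $(1-1/N)H_t$. The true sample has relative entropy $ND(\nu_t)$ with respect to that one. By (c), for $t<\tau$,
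$$\mathbb E[L_{t+1}-L_t\mid\nu_t]\le ND(\nu_t)+\log\Big(1-\frac{H_t}{1+NH_t}\Big)\le ND(\nu_t)-\frac1{2N}.$$
Also, $H_{t+1}$ is at most the number of unfixed loci of $\nu_t$, which is at most $NH_t$. So $L_{t+1}-L_t\le\log N\le N-1/(2N)$ always. Combining the two bounds,
$$\mathbb E[L_{t+1}-L_t\mid\nu_t]\le N\min\{D(\nu_t),1\}-\frac1{2N}\le\frac{4Ng_t}\omega-\frac1{2N}.$$

Sum over $t<\min\{\tau,T'\}$, use (6), and let $T'\to\infty$:
$$\mathbb E\tau\le2N\log(1+nN)+8N^2\frac{1-\omega}\omega\le T_0.$$
Thus $\Pr[\tau>T]\le T_0/T$. By Theorem 3.5, mean fitness ever drops by $sp/2$ with probability at most $e^{-Nsp/600}$. Outside these two events, $\nu_T$ is a point mass of fitness greater than $1-s$, so it satisfies $f$. ∎

### A.6 Proof of Proposition 4.1

If $s\ge1/2$, the first sample misses the allele with probability $(1-p)^N\ge e^{-2Np}\ge e^{-4Nsp}$.

Suppose $s<1/2$ and put $\alpha=2\epsilon\le4s$. Selection sends a frequency $x\in(0,1)$ to $y$, where $y/(1-y)=(1+\epsilon)x/(1-x)$. Let $z=(1-e^{-\alpha x})/(1-e^{-\alpha})$. For $u\ge0$ we have $e^u-1\ge u(1+u/2)$ and $1-e^{-u}\le u/(1+u/2)$, so
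$$\frac z{1-z}=\frac{e^{\alpha x}-1}{1-e^{-\alpha(1-x)}}\ge\Big(1+\frac\alpha2\Big)\frac x{1-x}.$$
Thus $y\le z$. With $\beta=N\alpha$, the next sampled frequency $x'$ satisfies
$$\mathbb Ee^{-\beta x'}=\big(1-y(1-e^{-\alpha})\big)^N\ge e^{-\beta x}.$$
Hence $e^{-\beta F(\nu_t)}$ is a bounded submartingale. Its initial mean is at least $e^{-\beta p}$ by Jensen's inequality. Passing to the limit and using concavity of $1-e^{-u}$,
$$\Pr[f(x_\infty)=0]\ge\frac{e^{-\beta p}-e^{-\beta}}{1-e^{-\beta}}\ge(1-p)e^{-\beta p}\ge\tfrac12e^{-4Nsp}.\qquad∎$$

### A.7 Proof of Theorem 4.2

Assume $N$ is large in terms of $\sigma$, and condition on $\nu_0$. Let $P$ be the law of the subsequent draws. Let $Q$ be the neutral law, under which $\nu_{t+1}$ is sampled directly from $\nu_t$.

List the draws one at a time, generation by generation. When allele $a$ is drawn at locus $i$ in forming $\nu_{t+1}$, record the endogenous shift
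$$\xi=\big(F(\delta_a,\nu_{t,-i})-F(\nu_t)\big)/N.$$
Then $|\xi|\le1/N$, and $\xi$ has conditional mean zero under $Q$. Let $M_\ell$ be $F(\nu_0)$ plus the first $\ell$ shifts. Define the exogenous remainder
$$R_\ell=\mathbb E_Q[f(x_\infty)\mid\text{first }\ell\text{ draws}]-M_\ell.$$
It is a $Q$-martingale with $R_0=0$. Once $\nu_t$ has been formed, the conditional expectation equals $F(\nu_t)$.

*Step 1: the remainder under $Q$.* Let $\alpha_t=1-(1-1/N)^t$. Let $u,u'$ be functions of locus $i$ with mean zero under $\nu_0$, and write $\nu(u)$ for $\mathbb E_\nu u$. Neutral sampling preserves expected means and multiplies expected covariances by $1-1/N$. So $\mathbb E_Q\nu_t(u)=0$, and
$$\mathbb E_Q\operatorname{Cov}_{\nu_t}(u,u')=(1-\alpha_t)\nu_0(uu'),\qquad \mathbb E_Q[\nu_t(u)\nu_t(u')]=\alpha_t\nu_0(uu').$$
Put $\Phi(z)=\sum_Iz^{|I|}\|f^I\|_2^2$, using the decomposition under $\nu_0$. Let $V^f$ denote the additive variance of $f$. The loci are independent under $Q$, so expanding $f$ in a product orthonormal basis gives
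$$\mathbb E_QF(\nu_t)^2=\Phi(\alpha_t),\qquad \mathbb E_QV^f(\nu_t)=(1-\alpha_t)\Phi'(\alpha_t). \tag{7}$$

Expand $F(\nu_{t+1})-F(\nu_t)$ multilinearly in the conditionally independent, centered changes at the loci. The increment of $M$ over this generation is the linear part, and the increment of $R$ is the rest. These two increments are orthogonal.

Let $\delta_t=\alpha_{t+1}-\alpha_t=(1-\alpha_t)/N$. By (7), the increment of $M$ has second moment $\delta_t\Phi'(\alpha_t)$. Since $\delta_{t+1}=(1-1/N)\delta_t$ and $\Phi$ is convex and increasing,
$$\sum_{t\ge0}\delta_t\Phi'(\alpha_t)\ge\Big(1-\frac1N\Big)\sum_{t\ge0}\delta_t\Phi'(\alpha_{t+1})\ge\Big(1-\frac1N\Big)\big(\Phi(1)-\Phi(0)\big).$$
The increments of $F(\nu_t)$ have total second moment $\Phi(1)-\Phi(0)\le1/4$. Subtracting gives $\sup_\ell\mathbb E_QR_\ell^2\le1/(4N)$.

Let $\eta=N^{-1/4}$ and $E=\{\sup_\ell|R_\ell|>\eta\}$. Doob's inequality gives $Q(E)\le1/(4\sqrt N)$.

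*Step 2: the remainder under $P$.* Mean fitness lies in $[1-s,1]$, so the expected total gain from selection is at most $s$, as in (6). By the chain rule and Proposition 3.1, on every finite horizon,
$$\mathrm{KL}(P\|Q)\le N\,\mathbb E_P\sum_tD(\nu_t)\le\frac{Ns}{1-s}\le2\sigma.$$
Apply (c) and let the horizon grow. This gives $P(E)=O_\sigma(1/\log N)$.

*Step 3: optional stopping.* Under $P$, a draw has density $1+\kappa\xi$ relative to $\nu_{t,i}$, where $\kappa=\sigma/J(\nu_t)=\sigma+O_\sigma(1/N)$. For $\theta\in[\sigma,3\sigma]$, Taylor expansion gives
$$\mathbb E_{\nu_{t,i}}\big[(1+\kappa\xi)e^{-\theta\xi}\big]=1+\big(\theta(\theta/2-\sigma)+O_\sigma(1/N)\big)\,\mathbb E_{\nu_{t,i}}\xi^2.$$
Take $\theta_\pm=2\sigma\pm C_\sigma/N$ with $C_\sigma$ sufficiently large. Under $P$, the process $e^{-\theta_-M_\ell}$ is then a supermartingale and $e^{-\theta_+M_\ell}$ is a submartingale.

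Stop when $|R_\ell|$ first exceeds $\eta$. The stopped $M$ remains in $[-\eta-1/N,\,1+\eta+1/N]$ and is eventually constant. Call its final value $M_*$. Bounded optional stopping for both processes gives
$$\mathbb E_Pe^{-2\sigma M_*}=e^{-2\sigma F(\nu_0)}+O_\sigma(1/N).$$
Outside $E$ we have $|M_*-f(x_\infty)|\le\eta$. Therefore
$$1-(1-e^{-2\sigma})\,P[f(x_\infty)=1]=e^{-2\sigma F(\nu_0)}+O_\sigma(1/\log N).$$
Finally, (7) applied to one sampling step from $\pi_0$ gives $\mathbb E(F(\nu_0)-p)^2\le1/(4N)$. Averaging over $\nu_0$ completes the proof. ∎

### A.8 Proof of Theorem 4.3

Put $\omega=J(\pi_0)\ge p$, $\Delta=sp/2\le\omega/2$ and $C=32n/\omega$. We may assume $N\ge C$, since otherwise the claim is vacuous. Let $\tau$ be the first $t$ at which $\pi_t$ is a point mass or $J(\pi_t)\le\omega-\Delta$.

Given their number $K$, the survivors are independent with law $\mu=\pi_tw/J(\pi_t)$. We analyze a modified process that adds further draws from $\mu$ when necessary, so that $N\omega/4\le K\le N$. Before $\tau$, Chernoff's bound shows that a generation needs this modification with probability at most $e^{-N\omega/16}$.

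*Step 1: expected improvement.* Let $g_t=\mathbb E[J(\pi_{t+1})\mid\pi_t,K]-J(\pi_t)$. A genotype from $\pi_{t+1}$ takes each locus from an independently and uniformly chosen survivor. These choices partition the loci into $K$ blocks. Given the partition and averaging over the survivors, the genotype's law is the product of the block marginals of $\mu$.

That law is the selection update of $\pi_t$ with blocks regarded as loci, so Proposition 3.1 applies. The centralized divergence of the blocks is at least $D(\pi_t)$, because relative entropy to a product measure is superadditive. Their additive variance includes every $v_i$, and every $\|B_{il}\|_2^2$ for which $i$ and $l$ share a block. The latter event has probability $1/K\ge1/N$. With $\gamma=V+V_2/N$, we obtain
$$g_t\ge J(\pi_t)D(\pi_t),\qquad g_t\ge\gamma(\pi_t)/2,\qquad \mathbb E\sum_{t<\tau}g_t\le1. \tag{8}$$
The last bound holds because $J\in[0,1]$.

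*Step 2: time.* Given $K$, locus $i$ of $\pi_{t+1}$ is the empirical distribution of $K$ draws from $(\mathcal S\pi_t)_i$. Apply (c) to $\log(1+Nh_i)$ as in A.5, separately at each locus, using $K\le N$. For $1\le t<\tau$, some locus has $h_i\ge1/N$. So the expected increment of $\sum_i\log(1+Nh_i)$ is at most $ND(\pi_t)-1/(2N)$. By (8) and $J(\pi_t)\ge\omega/2$,
$$\mathbb E\tau\le1+2N\big(n\log(1+N)+2N/\omega\big)\le7nN^2/\omega. \tag{9}$$

*Step 3: fluctuations.* Let $x^1,\dots,x^K$ be the survivors, and decompose $w$ under $\pi_{t+1}$. Deleting survivor $j$ changes mean fitness by
$$z_j=\sum_{I\ne\emptyset}\Big(\frac{-1}{K-1}\Big)^{|I|}w^I(x^j).$$
Every allele present has frequency at least $1/K$. The survivors' joint empirical distribution on $I$ is therefore at most $K^{|I|-1}$ times the product of its marginals. Hence $\sum_jw^I(x^j)^2\le K^{|I|}\|w^I\|_2^2$.

Use the triangle inequality, $K/(K-1)^2\le4/K$, $\binom nd\le n^d$, and the Cauchy–Schwarz inequality:
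$$\sum_jz_j^2\le\Big(\sum_{d\ge1}(4n/K)^{d/2}V_d^{1/2}\Big)^2\le\sum_{d\ge1}(8n/K)^dV_d\le\frac{C^2}N\gamma(\pi_{t+1})+\frac{C^3}{N^3}.$$
The last step uses $8n/K\le C/N\le1$ and (2).

By (b), the conditional expectation of this quantity bounds $\operatorname{Var}[J(\pi_{t+1})\mid\pi_t,K]$. By (8) and $\gamma\le1/4$, we have $\mathbb E\sum_{t<\tau}\gamma(\pi_{t+1})\le3$. The martingale $J(\pi_t)-\omega-\sum_{u<t}g_u$, stopped at $\tau$, thus has total variance at most
$$3C^2/N+C^3\,\mathbb E\tau/N^3\le C^4/N.$$
Since every $g_u\ge0$, Doob's inequality gives $\Pr[J(\pi_\tau)\le\omega-\Delta]\le C^4/(N\Delta^2)$.

*Step 4: conclusion.* By (9) and $e^{-x}\le6/x^3$, the modification is used before $\tau$ with probability at most $e^{-N\omega/16}\,\mathbb E\tau\le C^4/N$. Also $\Pr[\tau>T]\le7nN^2/(pT)$. Outside these two events and the event of Step 3, the original process fixes by time $T$ on a genotype of fitness greater than $1-s$. Finally,
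$$\frac{C^4}{N\Delta^2}+\frac{C^4}N\le\frac{8C^4}{Ns^2p^2}\le\frac{2^{23}n^4}{Ns^2p^6}.\qquad∎$$
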